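# Tight Lower Bounds for Weighted Matching via Weight Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *weight-class algorithm* computes unweighted matchings on substreams selected by edge weight, and outputs a matching contained in their union. Crouch and Stubbs obtained a $(4+\epsilon)$-approximation in this way from greedy matchings. They conjectured that taking the heaviest matching in the union improves the ratio to $3.5+\epsilon$. We disprove the conjecture: no weight-class algorithm that uses greedy matchings has ratio below $4$, even on randomly ordered streams.

We then determine the best expected ratio of such algorithms in three settings, in the limit of a wide weight range. On hypergraphs of rank $p$ it is $p\inf_{\gamma>1}\frac{(\gamma+p-1)\ln\gamma}{\gamma-1}$. On graphs, with $1/h$ classes per unit of log-weight, it is $2h\coth(h/2)$. On graphs, when each edge may belong to at most $d$ classes, it is $4+(\frac43+o(1))(\frac{\ln d}{d})^2$. The lower bounds concern this family of algorithms, not all streaming algorithms.

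**Keywords and phrases** Streaming Algorithms, Weighted Matching, Hypergraph Matching, Reductions, Lower Bounds

## 1 Introduction

A simple way to find a heavy matching in a stream is to group the edges by weight, keep a greedy matching for each group, and merge the results. With disjoint groups, Epstein, Levin, Mestre and Segev [5] achieved ratio $4.911+\epsilon$. With nested groups, Crouch and Stubbs [3] achieved $4+\epsilon$ on graphs and $p^2+\epsilon$ on hypergraphs of rank $p$. Feldman and Haba [6] lowered the latter bound to $O(p\log p)$ with another choice of groups.

Other techniques have since done better in particular models. The local-ratio algorithm of Paz and Schwartzman [9] has ratio $2+\epsilon$ in insertion-only graph streams, and Assadi, Jiang and Xiang [1] showed that one-pass semi-streaming algorithms cannot beat $2$. Reductions that modify the graph can lose as little as $1+\epsilon$ on bipartite inputs [2]. The appeal of weight classes is their portability. They only filter edges by weight, so they work with any unweighted algorithm, including one designed for a subgraph-closed family such as planar graphs.

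Crouch and Stubbs left two questions about the method. First, they proved a lower bound of $3.5$ for greedy matchings on weight-based substreams, and conjectured that their algorithm meets it if the final merge is replaced by an exact computation. A 2016 preprint of Grigorescu, Monemizadeh and Zhou [8] announced a proof. Second, they asked about the trade-off between approximation and time per edge. An edge updates one matching in [5], but logarithmically many in [3].

We show that the conjecture, and hence the main claim of [8], is false. Exact post-processing does not change the worst-case ratio on graphs, and no other choice of classes beats $4$. On hypergraphs of rank $p\ge3$ post-processing does help, and we find the optimal ratio for every $p$ and every density of classes. We also answer the second question for weight-class algorithms, including the leading constant in the excess over $4$.

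Our graph example builds on the graph and dual solution that Gamlath, Kapralov, Maggiori, Svensson and Wajc [7] used for unweighted online matching. We turn their arrival rounds into weights and attach edges that no class retains. For hypergraphs we use an extremal coupling from risk aggregation [11, 12]. The resulting constant is the one Vovk and Wang [10] found for combining p-values by their harmonic mean. For the time trade-off we build a stream on which a class returns useful edges only if it contains many weights. Our upper bounds combine the nested classes of [3], the random shift of [5], and charging arguments close to those of [5, 6].

Section 2 states the model and results. Section 3 gives the main construction, and §4 treats time per edge and random order. Section 5 proves the upper bounds, and §6 lists open questions.

## 2 Definitions and Results

### 2.1 Weight-Class Algorithms

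The input is a stream $E$ of distinct edges with positive weights. It has *rank* $p$ if every edge has at most $p$ vertices. We write $\mathrm{Opt}$ for a maximum-weight matching, $H_L=\sum_{j\le L}1/j$, and $x_+=\max(x,0)$.

A *class* is any set $A$ of weights, and $E_A$ is the substream of edges with weight in $A$. Querying $A$ returns a matching $M_A\subseteq E_A$. We consider two oracles.

- The *greedy oracle* returns the greedy matching of $E_A$ in stream order.
- An *$\alpha$-oracle* may return any matching whose cardinality is at least $1/\alpha$ times the maximum in $E_A$.

In rank $p$, the greedy oracle is a $p$-oracle.

A *weight-class algorithm* queries finitely many classes and outputs a matching contained in the union of the answers. Its *ratio* is the supremum over inputs of $w(\mathrm{Opt})/\mathbb E[w(\text{output})]$. The *best ratio* of a family of algorithms is the infimum of their ratios. When the weight range matters, it is a known interval $[1/W,1]$.

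Our lower bounds allow the classes to be chosen randomly, adaptively, or with full knowledge of the input, and they allow unlimited post-processing. Our upper bounds choose all classes in advance.

The *Crouch–Stubbs algorithm* with parameter $\epsilon$ queries the classes $[(1+\epsilon)^i,\infty)$ with the greedy oracle. Its *greedy merge* scans the answers by decreasing threshold and keeps every edge that fits. *Exact post-processing* instead outputs a maximum-weight matching of their union.

### 2.2 Main Result

▶ **Theorem 1.** *For every even $L\ge2$ there is a stream forming a bipartite graph on $4L$ vertices, with weights $1,\dots,L$, on which every weight-class algorithm with the greedy oracle has ratio at least $4-\frac{4}{L+2}$.*

Already $L=8$ gives ratio $3.6$ on $32$ vertices. For the classes of [3] we obtain the exact value.

▶ **Theorem 2.** *For every $\epsilon>0$, the Crouch–Stubbs algorithm has ratio exactly $4+2\epsilon$ on graphs, both with the greedy merge and with exact post-processing.*

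### 2.3 Hypergraphs and the Number of Classes

For an integer $p\ge2$ and real $\gamma\geq1$, define
$$f_p(\gamma)=\frac{(\gamma+p-1)\ln\gamma}{\gamma-1},\qquad g_p(\gamma)=\frac{(\gamma-1)(\gamma+p-1)}{\gamma}-p\ln\gamma,$$
with $f_p(1)=p$. We have $f_p'=g_p/(\gamma-1)^2$, $g_p(1)=0$, and $g_p'=(\gamma-1)(\gamma-p+1)/\gamma^2$. Hence $f_p$ has a unique minimizer $\gamma_p\ge p-1$. The function $g_p$ vanishes at $\gamma_p$ and is positive beyond it.

Put $\beta_p=f_p(\gamma_p)$. Then $\gamma_2=1$, $\beta_2=2$ and $\beta_3\approx2.7456$. For $p\ge3$, $\beta_p$ is the harmonic-mean constant of [10], which is $(1+o(1))\ln p$.

▶ **Theorem 3.** *Fix $p\ge2$. Consider weight-class algorithms in rank $p$ that use either an $\alpha$-oracle for a fixed $\alpha\ge1$, or the greedy oracle, in which case put $\alpha=p$. As $W\to\infty$:*

1. *Their best ratio tends to $\alpha\beta_p$.*
2. *If at most $\log_\gamma W+2$ classes may be queried, for a fixed $\gamma\ge\gamma_p$ with $\gamma>1$, their best ratio tends to $\alpha f_p(\gamma)$.*

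In particular, no choice of classes reduces the factor $2$ lost by the graph reduction of [3]. The number of classes, however, can be reduced. Since
$$2f_2(e^h)=2h\coth(h/2)=4+h^2/3+O(h^4),$$
Theorem 3 gives the following.

▶ **Corollary 4.** *Let $K(\epsilon,W)$ be the least number of classes with which a randomized weight-class algorithm with the greedy oracle achieves ratio $4+\epsilon$ on graphs. Then, as $\epsilon\to0$,*
$$\lim_{W\to\infty}\frac{K(\epsilon,W)}{\ln W}=\frac{1+o(1)}{\sqrt{3\epsilon}}.$$

For hypergraphs, better post-processing of the matchings stored in [3] is enough to approach the optimum.

▶ **Corollary 5.** *In rank $p\ge3$, the Crouch–Stubbs algorithm has ratio at least $p^2$ with the greedy merge. With exact post-processing its ratio lies in $[p\beta_p,(1+\epsilon)p\beta_p]$. Polynomial-time post-processing suffices for the upper bound.*

### 2.4 Time per Edge and Random Order

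An algorithm has *overlap* $d$ if every weight lies in at most $d$ queried classes, so that each edge updates at most $d$ matchings. Let $\rho_d$ be the limit, as $W\to\infty$, of the best ratio on graphs with overlap $d$ and the greedy oracle.

▶ **Theorem 6.** *Let $h_d>0$ solve $5\tanh^2(h/2)=e^{-dh}$. For every integer $d\ge1$,*
$$2h_d\coth(h_d/2)\ \le\ \rho_d\ \le\ \min_{\gamma>1}\frac{2\ln\gamma}{\gamma-1}\Big(\gamma+\frac1{1-\gamma^{-d}}\Big).$$
*As $d\to\infty$, both bounds are $4+(\frac43+o(1))(\frac{\ln d}{d})^2$.*

The upper bound is the $4.911$ of [5] for $d=1$, and is below $4.51$ for $d=2$.

▶ **Theorem 7.** *All the lower bounds on ratios stated above for the greedy oracle also hold when the edges arrive in uniformly random order, with larger instances.*

| Setting | Previous | This paper |
|---|---|---|
| Graphs, classes of [3], exact post-processing | between $3.5$ and $4(1+\epsilon)$ [3] | $4+2\epsilon$ |
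| Graphs, any classes | between $3.5$ and $4$ [3] | $4$ |
| Graphs, overlap $d$ | at most $4.911$ [5] | $4+(\frac43+o(1))(\frac{\ln d}d)^2$ |
| Rank 3, any classes | at most $9$ [3] | $3\beta_3\approx8.237$ |
| Rank $p$, any classes | $O(p\log p)$ [6] | $p\beta_p$ |

**Figure 1** Ratios of weight-class algorithms with the greedy oracle.

## 3 Construction

In this section we prove Theorem 1 and the lower bounds in Theorems 2 and 3. We bound the output by assigning a potential $y_v\ge0$ to each vertex. The *surplus* of an edge $e$ is $(w(e)-\sum_{v\in e}y_v)_+$, and $\sigma(M)$ denotes the total surplus of an edge set $M$.

▶ **Lemma 8.** *Every matching $T\subseteq\bigcup_{A\in\mathcal A}M_A$ satisfies*
$$w(T)\le\sum_v y_v+\sum_{A\in\mathcal A}\sigma(M_A).\tag{1}$$

**Proof.** An edge weighs at most its surplus plus the potentials of its vertices, and the edges of $T$ are disjoint. ◀

All our instances are $p$-partite, with each edge containing one vertex from each part. A *tower* of width $N$ and height $L$ consists of:

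- vertex sets $V_1\subset\dots\subset V_L$, where $V_j$ has $Nj$ vertices in each part;
- a perfect matching $D_j$ of each $V_j$, whose edges have weight $t_j$, where $t_1>\dots>t_L>0$.

The vertices of $V_j\setminus V_{j-1}$ have *level* $j$, with $V_0=\emptyset$.

▶ **Lemma 9.** *Given a tower and $\alpha\ge1$, one can add a matching of "hidden" edges, with $\lfloor\alpha N\rfloor$ edges of each weight $t_j$, so that the following holds. If $t_j$ is the least tower weight in a class $A$, then $D_j$ is a valid answer of an $\alpha$-oracle to $A$. For $\alpha=p$, one can arrange that $D_j$ is the greedy answer.*

**Proof.** For an $\alpha$-oracle, add for each $j$ a perfect matching of the level-$j$ vertices, together with $\lfloor\alpha N\rfloor-N$ disjoint edges on new vertices. Give these edges weight $t_j$. Then $E_A$ touches at most $p\alpha Nj$ vertices, so its matchings have at most $\alpha Nj=\alpha|D_j|$ edges.

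For the greedy oracle, attach to each vertex of level $j$ an edge of weight $t_j$ whose other vertices are new. Order the stream by increasing weight, with $D_j$ first among the edges of weight $t_j$. Then $E_A$ begins with $D_j$, and greedy takes all of it. Every later edge of $E_A$ meets $V_j$ and is rejected. ◀

**Parallel edges.** Some constructions below contain parallel edges, which we remove as follows. Let the stream be $e_1,\dots,e_m$. Replace each vertex $x$ by copies $(x,z)$ for $z\in\mathbb Z_m$. Replace $e_k=\{x_1,\dots,x_p\}$, where $x_i$ lies in part $i$, by the $m$ consecutive edges
$$\{(x_1,z+k),(x_2,z),\dots,(x_p,z)\},\qquad z\in\mathbb Z_m.$$
All the new edges are distinct. The copies of $e_k$ perfectly match the copies of its vertices, so greedy takes all or none of them, according to whether it took $e_k$. The hidden weight, the vertex count in Lemma 9, and the right side of (1) are all multiplied by $m$. Our bounds therefore carry over.

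**Proof of Theorem 1.** Take vertices $u_a,v_a$ of level $a$ for $1\le a\le L$, and, as in [7], let
$$D_j=\{u_av_b: a+b=j+1\}.$$
Suppose $t_j=\phi(j)$ for a nonnegative convex function $\phi$ on $[1,\infty)$. Give $u_a$ and $v_a$ potential $\phi(2a-1)/2$, and all other vertices potential $0$. For $u_av_b\in D_j$, convexity gives
$$\tfrac12\phi(2a-1)+\tfrac12\phi(2b-1)\ge\phi(a+b-1)=t_j.$$
Thus every $D_j$ has surplus zero. Lemmas 8 and 9 show that any output $T$ satisfies
$$w(T)\le\sum_{a=1}^L\phi(2a-1),\qquad\text{while}\qquad w(\mathrm{Opt})\ge2\sum_{a=1}^L\phi(a).\tag{2}$$
For $\phi(x)=(L+1-x)_+$ these bounds are $L(L+2)/4$ and $L(L+1)$. The graph is simple and bipartite, and has $4L$ vertices. ◀

**Proof of the lower bound in Theorem 2.** Let $\gamma=1+\epsilon$ and use the same construction with $\phi(x)=\gamma^{-x}$. Multiply the hidden weights by any $\lambda\in[1,\gamma)$, keeping the stream order. No edge enters or leaves a queried class, so the answers are unchanged. As $L\to\infty$ and $\lambda\to\gamma$, the lower bound on the ratio from (2) tends to
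$$2\gamma\cdot\frac{1/(\gamma-1)}{\gamma/(\gamma^2-1)}=2(\gamma+1)=4+2\epsilon.$$
Adding isolated vertices makes the weight range polynomial in the number of vertices, as assumed in [3]. ◀

### 3.1 Extension to Hypergraphs

For graphs, $D_j$ pairs the levels in reverse order. To obtain the right analogue in rank $p$, we use the following result.

▶ **Theorem 10** (Wang and Wang [11])**.** *Let a distribution on $[\ell,r]$ have a monotone density and mean $\mu$, where $\ell+\frac{r-\ell}p\le\mu\le r-\frac{r-\ell}p$. Then there are $p$ random variables, each with this distribution, whose sum is $p\mu$ almost surely.*

The case $\gamma=\gamma_p$ of the next lemma is the known coupling behind [10, 12]. We need larger $\gamma$ to treat a limited number of classes.

▶ **Lemma 11.** *Let $\gamma\ge\gamma_p$ and $B=(\gamma+p-1)^2/\gamma$. There are random variables $U_1,\dots,U_p$, each uniform on $(0,1)$, such that*
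$$\mathbb E\Big(B-\sum_i\frac1{U_i}\Big)_+=g_p(\gamma).$$

**Proof.** Put $c=1/(\gamma+p-1)$. Then $1-(p-1)c=\gamma c$ and
$$g_p(\gamma)=(\gamma-1)c\,\big(B-pf_p(\gamma)\big).\tag{3}$$
We mix two cases.

With probability $pc$, draw $Z$ uniformly from $(0,c)$. Set one uniformly chosen $U_i$ to $Z$ and the others to $1-(p-1)Z$. The function $\frac1z+\frac{p-1}{1-(p-1)z}$ decreases for $z\le\frac1{2p-2}$. Since $\gamma\ge p-1$, we have $c\le\frac1{2p-2}$. Hence $\sum_i1/U_i$ is at least the value of this function at $c$, which is $B$. This case gives each $U_i$ density $1$ on $(0,c)\cup(\gamma c,1)$.

The second case has the remaining probability $(\gamma-1)c$, and is absent if $\gamma=1$. Here we make each $U_i$ uniform on $[c,\gamma c]$, with $\sum_i1/U_i\le B$.

Let $F$ be the required distribution function of $1/U_i$. It has a decreasing density on $[\ell,r]=[\frac1{\gamma c},\frac1c]$, and its mean is $f_p(\gamma)$. By (3) and $g_p(\gamma)\ge0$,
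$$f_p(\gamma)\le\frac Bp=\ell+\frac{r-\ell}p\le\frac{\ell+r}2.$$
So some mixture $G$ of $F$ and the uniform distribution on $[\ell,r]$ has mean $B/p$. Its density is monotone, and $G\le F$ because $F$ is concave on $[\ell,r]$. Theorem 10 gives variables $Y_1,\dots,Y_p$ with distribution $G$ and sum $B$. Set $1/U_i=F^{-1}(G(Y_i))$. This variable has distribution $F$ and is at most $Y_i$, as required.

Only the second case contributes to the expectation, and its contribution is the right side of (3). ◀

**Proof of the lower bounds in Theorem 3.** Let $\gamma$ and $B$ be as in Lemma 11. We build a tower of height $L=\lfloor W\rfloor$ with $t_j=1/j$. A vertex of level $k$ has potential $y_k$, where $y_1=1$ and $y_k=\frac1{B(k-1)}$ for $k\ge2$. Vertices outside the tower have potential $0$.

Fix $j$ and put $k_i=\lceil jU_i\rceil$, which is uniform on $\{1,\dots,j\}$. Then
$$\Big(\frac1j-\sum_iy_{k_i}\Big)_+\le\frac1{Bj}\Big(B-\sum_i\frac1{U_i}\Big)_+.$$
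Indeed, the left side vanishes if some $k_i=1$, and otherwise $y_{k_i}\ge1/(BjU_i)$ for all $i$. The left side thus has expectation at most $g_p(\gamma)/(Bj)$.

The distributions on $\{1,\dots,j\}^p$ with uniform marginals form a rational polytope. This expectation is linear in the distribution, so some rational vertex $\pi_j$ satisfies the same bound.

Choose $N$ so that $Nj\pi_j$ is integral for every $j$. Let $D_j$ contain $Nj\pi_j(k_1,\dots,k_p)$ edges with level pattern $(k_1,\dots,k_p)$. In each part, each level up to $j$ is requested exactly $N$ times, so these edges can be chosen to form a perfect matching of $V_j$. We obtain $\sigma(D_j)\le Ng_p(\gamma)/B$.

By Lemmas 8 and 9, an algorithm that queries $K$ classes has
$$w(T)\le N\Big(p+\frac{pH_L+Kg_p(\gamma)}B\Big),\qquad w(\mathrm{Opt})\ge\lfloor\alpha N\rfloor H_L.$$
We may take $N$ arbitrarily large. For part 1, take $\gamma=\gamma_p$, so that $g_p(\gamma)=0$ and $B=p\beta_p$. For part 2, use $K\le\ln W/\ln\gamma+2$, $H_L=\ln W+O(1)$, and
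$$\frac1B\Big(p+\frac{g_p(\gamma)}{\ln\gamma}\Big)=\frac1{f_p(\gamma)}.\qquad◀$$

## 4 Extensions

### 4.1 Bounded Overlap

In a tower, a class containing one weight is as useful as a class containing all heavier weights too. Overlap is then no restriction. We now build a stream on which omitting heavier weights causes greedy to choose less useful edges.

Fix $d$, and put $h=h_d$, $q=\tanh(h/2)$ and $\theta=1-q^2$. Since $5q^2=e^{-dh}<1$, we have $\theta>4/5$. Let $L=\lfloor W\rfloor$.

Take vertices $u_a,v_a$ for $1\le a\le4L$, and $u'_a,v'_a$ for $1\le a\le L$. The stream has three phases.

1. **Switches.** For $a\le L$, the edges $u_au'_a$ and $v_av'_a$ arrive with weight $1/a$.
2. **Layers.** For $j=L,\dots,1$, all edges $u_av_b$ with $a,b\le4j$ arrive with weight $1/j$, in nonincreasing order of $|a-b|$.
3. **Hidden edges.** Each $u_a$ and $v_a$ receives an edge of weight $1/\lceil a/4\rceil$ to a new vertex. Each $u'_a$ and $v'_a$ receives an edge of weight $1/a$ to a new vertex.

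The hidden edges form a matching of weight $10H_L$. Give $u_a$ and $v_a$ potential $y_a=\frac{5\theta}{4a-2}$, and all other vertices potential $0$. Note that $y_a>1/a$, and that the total potential is $\frac{5\theta}2\ln L+O(1)$.

▶ **Lemma 12.** *Let $A$ be a class for which $J=\{i\le L:1/i\in A\}$ is nonempty, and let $j=\max J$. The following hold, with error terms that tend to $0$ as $j\to\infty$, uniformly in $A$ and $L$.*

1. *$\sigma(M_A)\le5(q-\theta h/2)+o(1)$.*
2. *If $\sigma(M_A)>0$, then $\sum_{i\in J}1/i\ge dh-o(1)$.*

*In addition, $\sigma(M_A)\le4$ always.*

**Proof.** Greedy first takes the switches with indices in $J$. It next sees layer $j$, where the free indices on each side are $\{1,\dots,4j\}\setminus J$.

Among edges with two free endpoints, $|a-b|$ is largest exactly when the least free index on one side meets the greatest on the other. By induction, greedy matches the free indices in reverse order. All $u_a,v_a$ with $a\le4j$ are then covered, as are all $u'_a,v'_a$ with $a\in J$. Every later edge of $E_A$ is therefore rejected.

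Switches have no surplus, since $y_a>1/a$. This gives $\sigma(M_A)\le4$. Edges of layer $j$ with an index at most $j$ also have no surplus.

Let $k=j-|J|$. On each side, the $k$ free indices up to $j$ are matched to $4j-k+1,\dots,4j$. The remaining edges $u_av_b$ of $M_A$ therefore satisfy
$$a+b-1=5j-k.\tag{4}$$

For the first claim, put $x=(a-\frac12)/(5j)$. By (4) we have $b-\frac12\le5j(1-x)$, so $y_a+y_b\ge\frac{\theta}{4jx(1-x)}$. Summing the surpluses over $a$ gives a Riemann sum, and
$$\sigma(M_A)\le5\int_0^1\Big(1-\frac{\theta}{4x(1-x)}\Big)_+dx+o(1).$$
The integrand is positive exactly when $|2x-1|<q$. The integral equals $q-\frac\theta2\ln\frac{1+q}{1-q}=q-\theta h/2$.

For the second claim, convexity and (4) give $y_a+y_b\ge5\theta/(5j-k)$. This is at least $1/j$ whenever $k\ge5q^2j$. Positive surplus thus requires $k<e^{-dh}j$. Since $J$ has $j-k$ elements, all at most $j$,
$$\sum_{i\in J}\frac1i\ \ge\ \sum_{i=k+1}^j\frac1i\ \ge\ \ln\frac{j+1}{k+1}\ \ge\ -\ln\Big(e^{-dh}+\frac1j\Big)=dh-o(1).\qquad◀$$

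**Proof of the lower bound in Theorem 6.** Let $L\to\infty$ and consider any family of classes with overlap $d$. At most $d\sqrt{\ln L}$ of them have $\max J\le\sqrt{\ln L}$. Their total surplus is $o(\ln L)$.

The sum of $\sum_{i\in J}1/i$ over all classes is at most $dH_L$. By Lemma 12, at most $(1+o(1))(\ln L)/h$ of the other classes have positive surplus. Lemma 8 now gives
$$w(T)\le\Big(\frac{5\theta}2+\frac5h\Big(q-\frac{\theta h}2\Big)+o(1)\Big)\ln L=\Big(\frac{5q}h+o(1)\Big)\ln L.$$
Comparing with $10H_L$ yields $\rho_d\ge2h/q=2h\coth(h/2)$.

As $d\to\infty$, the equation for $h_d$ gives $h_d\to0$ and $dh_d=2\ln(1/h_d)+O(1)$. Hence $h_d=(2+o(1))(\ln d)/d$. Substituting into $4+h^2/3+O(h^4)$ gives the asymptotic form. ◀

### 4.2 Random Order

Dense subgraphs can mislead random greedy matching, as Dyer and Frieze [4] observed. We use a hierarchy of densities to imitate a prescribed order in every class at once.

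**Proof of Theorem 7.** Fix one of our instances, without parallel edges. Let its stream be $e_1,\dots,e_m$ and its greedy answers be $M_A$. All asymptotics below are for an integer $R\to\infty$.

Put $n_k=R^{2(m+1-k)}$ and $n=n_1$. Replace each vertex by a *cloud* of $n$ vertices. For each $e_k$, split its $p$ clouds into groups of size $n_k$. For each $i$, place a complete $p$-partite *block* on the $i$th groups of these clouds. The resulting $n\,n_k^{p-1}$ edges are the *copies* of $e_k$, and have its weight. They contain a perfect matching of its clouds, so the optimum grows by a factor of at least $n$.

Generate the order by independent uniform arrival times in $[0,1]$. Let $s_0=0$ and $s_k=R/n_k^{p-1}$. Call a copy of $e_k$ *early* if it arrives by time $s_{k-1}$, and *timely* if it arrives in $(s_{k-1},s_k]$. Put $\eta=R^{-1/(2p)}$. With probability $1-o(1)$, both of the following hold.

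- **(a)** There are $o(n)$ early copies.
- **(b)** In every block of every $e_k$, any choice of at least $\eta n_k$ vertices from each of its groups spans a timely copy of $e_k$.

For (a), the expected number of early copies is at most $mn/R$, and we apply Markov's inequality. For (b), a copy is timely with probability at least $s_k/2$. A given block therefore fails with probability at most
$$2^{pn_k}\exp\big(-(\eta n_k)^ps_k/2\big)=\big(2^pe^{-\sqrt R/2}\big)^{n_k},$$
and there are at most $mR^{2m}$ blocks.

Assume (a) and (b), and fix any class $A$. We show by induction that, by time $s_k$, greedy has taken $n-o(n)$ copies of each edge in $M_A\cap\{e_1,\dots,e_k\}$, and $o(n)$ other edges.

Let $P=M_A\cap\{e_1,\dots,e_{k-1}\}$. At time $s_{k-1}$, the clouds of $P$ have $o(n)$ free vertices. So greedy takes only $o(n)$ further copies of edges that touch $P$. These edges include every $e_i\in E_A$ with $i<k$, and they include $e_k$ if $e_k\in E_A\setminus M_A$. Copies of $e_i$ with $i>k$ that arrive by time $s_k$ are early, so there are $o(n)$ of them.

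It remains to count the copies of $e_k$ when $e_k\in M_A$. By (b), at time $s_k$ each of its blocks has a group with fewer than $\eta n_k$ free vertices. Choosing one such group per block gives at least $(1-\eta)n$ matched vertices. Since $e_k$ does not touch $P$, all but $o(n)$ of them are matched by copies of $e_k$. Each copy contains just one of these vertices, which completes the induction.

Every edge of $E_A$ touches $M_A$, so greedy takes only $o(n)$ edges after time $s_m$. Its answer thus consists of at most $n$ copies of each edge of $M_A$, plus $o(n)$ other edges.

Give each cloud vertex the potential of its original. There are at most $2^m$ distinct substreams. So, for every family of classes, the output weighs at most $n$ times the original right side of (1), plus $o(n)$. Failure of (a) or (b) adds only $o(n)$ to the expected output. Letting $R\to\infty$ recovers the original lower bound. ◀

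## 5 Upper Bounds

Fix $\gamma>1$ and a shift $\xi\in[0,1)$, and let $\tau_i=\gamma^{\xi-i}$ for $i\in\mathbb Z$. Write $\bar w$ for the largest threshold $\tau_i$ that is at most $w$. Then $\bar w>w/\gamma$. If $\xi$ is uniform, so is $\log_\gamma(w/\bar w)$, and hence
$$\mathbb E[\bar w]=\frac{\gamma-1}{\gamma\ln\gamma}\,w.\tag{5}$$

▶ **Lemma 13.** *For each $i$, let $C_i$ be a matching in a hypergraph of rank $p$, with all edge weights in $C_i$ at least $\tau_i$. Their greedy merge $T$ satisfies*
$$\sum_i\tau_i|C_i|\le\frac{\gamma+p-1}{\gamma-1}\,w(T).$$

**Proof.** Every edge of $C_j$ is either added at step $j$ or meets an edge added at an earlier step. Charge $\tau_j$ to the added edge. An edge added at step $i$ meets at most $p$ edges of each later matching. Its total charge is therefore at most $\tau_i+p\sum_{j>i}\tau_j=\tau_i\frac{\gamma+p-1}{\gamma-1}$. ◀

**Proof of the upper bounds in Theorems 2 and 3.** Let $C_i$ be the answer to $[\tau_i,\infty)$. Thresholds above $1$ need no query, and all thresholds up to $1/W$ share one query. So at most $\log_\gamma W+2$ classes are used. The oracle's guarantee and Lemma 13 give
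$$\frac\gamma{\gamma-1}\sum_{e\in\mathrm{Opt}}\bar w(e)=\sum_i\tau_i\,\big|\{e\in\mathrm{Opt}:w(e)\ge\tau_i\}\big|\le\alpha\,\frac{\gamma+p-1}{\gamma-1}\,w(T).\tag{6}$$
With $\xi=0$, the ratio is at most $\alpha(\gamma+p-1)$. This is $4+2\epsilon$ when $\alpha=p=2$ and $\gamma=1+\epsilon$. With uniform $\xi$, equation (5) gives ratio at most $\alpha f_p(\gamma)$. The infimum over $\gamma$ is $\alpha\beta_p$. ◀

**Proof of Corollary 5.** For the greedy merge, we extend the graph example of [3]. Begin with $p$ disjoint edges of size $p$ and weight $1-\delta$. Next send an edge of weight $1$ that meets each of them. Finally, attach a pendant edge of weight $1-\delta$ to each of their $p^2$ vertices. The merge keeps only the edge of weight $1$, and the optimum is at least $p^2(1-\delta)$. Let $\delta\to0$.

The lower bound for exact post-processing follows from Theorem 3. For the upper bound take $\gamma=\gamma_p$. Let $C_i$ be the stored matching whose threshold is the least power of $1+\epsilon$ that is at least $\tau_i$. Lemma 13 applies, and
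$$p|C_i|\ge\big|\{e\in\mathrm{Opt}:w(e)\ge(1+\epsilon)\tau_i\}\big|.$$
Thus (6) holds with $\alpha=p$ and with the weights of $\mathrm{Opt}$ divided by $1+\epsilon$. By (5), some shift gives ratio at most $(1+\epsilon)p\beta_p$. As $\xi$ ranges over $[0,1)$, each stored threshold is crossed at most once by the $\tau_i$. All distinct merges can therefore be tried in polynomial time. ◀

**Proof of the upper bound in Theorem 6.** Choose $\xi$ uniformly and query the classes $[\tau_i,\gamma^d\tau_i)$, which have overlap $d$. Let $C_i$ be the greedy answers and $T$ their greedy merge. Put $\tau(v)=\tau_i$ if the merge matches $v$ at step $i$, and $\tau(v)=0$ if it never does. Then $\sum_v\tau(v)\le2w(T)$. Let
$$\kappa=\frac{1-\gamma^{-1}}{1-\gamma^{-d}}.$$

Consider $e\in\mathrm{Opt}$, and let $\mu$ be the larger value of $\tau$ at its endpoints. Charge $\mu$ to an endpoint attaining it.

Now take any class $i$ that contains $e$ and has $\tau_i>\mu$. By maximality, $C_i$ contains an edge $xz$ with $x\in e$. The vertex $x$ is still free after step $i$, so $z$ must have been matched at an earlier step. Thus $\tau(z)>\tau_i$. Charge $\kappa\tau_i$ to $z$.

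The charges made by $e$ total at least $\bar w=\bar w(e)$. This is immediate if $\mu\ge\bar w$. Otherwise, note that the classes containing $e$ have thresholds $\bar w,\dots,\bar w\gamma^{1-d}$. If $\mu\le\bar w\gamma^{-d}$, all $d$ classes contribute, for a total of $\bar w$. If $\mu=\bar w\gamma^{-k}$ with $1\le k<d$, the charges total
$$\bar w\gamma^{-k}+\bar w\,\frac{1-\gamma^{-k}}{1-\gamma^{-d}}\ge\bar w.$$

A vertex is charged at most once as an endpoint. It is also charged at most once per class, since $z$ and $i$ determine $x$ and hence $e$. The total charge to $z$ is therefore at most $\tau(z)(1+\frac\kappa{\gamma-1})$. Consequently
$$\sum_{e\in\mathrm{Opt}}\bar w(e)\le2\Big(1+\frac1{\gamma(1-\gamma^{-d})}\Big)w(T),$$
and (5) gives the stated bound.

For $\gamma=e^h$, the bound equals
$$2h\coth(h/2)+\frac{2h}{(e^h-1)(e^{dh}-1)}.$$
Taking $h=2(\ln d)/d$ makes this $4+\frac43(\frac{\ln d}d)^2+O(d^{-2})$, which matches the lower bound of §4.1. ◀

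## 6 Conclusion

The ratio $4$ of Crouch and Stubbs is the limit of greedy matchings on weight classes. Within this family, the possible improvements lie in the number of classes, their overlap, and the ratio for hypergraphs.

We have not determined $\rho_d$ for any fixed $d$. For example, Theorem 6 gives only $4.14<\rho_1<4.911$. It would also be interesting to know what can be achieved when a substream may be selected by the endpoints of an edge as well as by its weight. Our lower bounds do not cover such queries.
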